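# Sampling bounds for simplicial Mahalanobis distances in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-simplicial Mahalanobis distance of Pronzato, Wynn and Zhigljavsky can be computed from $n>k$ observations, whatever their dimension $d$. We ask how much of the exact sampling theory of the usual Mahalanobis distance survives, with $k$ in the place of $d$. For normal data with any covariance matrix of rank at least $k$, it survives in the form of inequalities that involve neither $d$ nor the spectrum. The ratio of the population distance between two fixed points to its estimate, multiplied by $n-1$, is dominated by $\chi^2_{n-k}$ in the increasing convex order. Its negative integer moments are at most those of $\chi^2_{n-k-2}$, whenever the latter are finite. For $n\ge k+3$, the expectation of the matrix defining the empirical distance lies between $(n-1)/(n-k)$ and $(n-1)/(n-k-2)$ times its population value, and both constants are optimal. Under the same condition, the $F_{k,n-k}$ critical values of Hotelling's test are valid at all levels up to 5%.

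**Keywords** Mahalanobis distance; simplicial variance; Wishart distribution; Hotelling's test; convex order; elementary symmetric function

**MSC** 62H10, 62H15, 60E15

## 1. Introduction

Much of the practical value of the Mahalanobis distance comes from its exact sampling theory. Let $\widehat x_n$ be the mean and $W$ the centred scatter matrix of $n\ge d+3$ observations from a non-singular normal distribution $\mathcal N(a,\Sigma)$ on $\mathbb R^d$. Then, for any $x\neq0$,

$$
\frac{x^\top\Sigma^{-1}x}{x^\top W^{-1}x}\sim\chi^2_{n-d},\qquad
\mathsf E\{W^{-1}\}=\frac{\Sigma^{-1}}{n-d-2},\qquad
\frac{n(n-d)}{d}(\widehat x_n-a)^\top W^{-1}(\widehat x_n-a)\sim F_{d,n-d};
\tag{1}
$$

see [17, Section 3.2]. These formulas provide confidence intervals, a bias correction and a cut-off for outliers. None of them is available when $d\ge n$.

In [19], Pronzato, Wynn and Zhigljavsky replaced $\Sigma^{-1}$ by the matrix $S_k(\Sigma)=\nabla e_k(\Sigma)/e_k(\Sigma)$, where $e_k$ is the elementary symmetric function of degree $k$ of the eigenvalues. The associated distance is built from squared volumes of $k$-dimensional simplices. It is also a weighted average of the Mahalanobis distances of the $k$-dimensional margins. This suggests asking whether (1) holds with $k$ substituted for $d$.

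There are two obstacles. The distance is not affine invariant, so that the sampling distributions depend on $\Sigma$. Also, the weights of the margins are random determinants, which are correlated with the distances that they weight.

We show that the three statements in (1) nevertheless persist as finite-sample inequalities, for normal data in any dimension and with any $\Sigma$ of rank at least $k$. In particular, for $n\ge k+3$,

$$
\frac{S_k(\Sigma)}{n-k}\preceq \mathsf E\{S_k(W)\}\preceq\frac{S_k(\Sigma)}{n-k-2}.
$$

A given simplicial distance is estimated with relative error of order at most $(n-k)^{-1/2}$. The usual $F$ tables in dimension $k$ give valid confidence and prediction ellipsoids at levels up to 5%. The first two results come from an induction on the rank of $\Sigma$ which alternates two operations: taking harmonic means, and adding normal noise to one coordinate.

The distances of [19] were studied further in [9], but we know of no earlier result on the distribution of $S_k(W)$ for $1<k<d$. Empirical simplicial variances are asymptotically normal for fixed $k$ and $d$ [18]. Jalowy and Marynych [13] obtain the fluctuations of $e_k(W)$ for i.i.d. coordinates when $k$ and $d$ are proportional to $n$.

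The closest results concern ridge inverses. There the Marchenko–Pastur equation predicts a bias factor $n/(n-\mathrm{df})$, with $\mathrm{df}$ the effective number of degrees of freedom; see [1], and [3] for a dimension-free theory of ridge regression. Those results are asymptotic or involve unspecified constants, although they cover non-normal data.

On the testing side, the case $k=1$ corresponds to Dempster's statistic [4], and the idea of using the most pessimistic degrees of freedom goes back to Geisser and Greenhouse [8]. The tests of [15, 16] obtain an exact $F$ distribution by first projecting the data onto $k$ directions. No projection is selected here.

Section 2 collects notation and algebraic identities. The chi-square bounds are established in Section 3, together with their consequences for bias, confidence intervals and projections. Section 4 deals with Hotelling's test, and the examples of Section 5 show to what extent the bounds are sharp. Three lemmas are proved in the Appendix.

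## 2. Empirical simplicial distances

### 2.1. Notation

- $\mathbb M_d^k$ is the set of non-negative definite $d\times d$ matrices of rank at least $k$, and $\preceq$ is the Loewner order.
- $e_k(A)$ is the sum of the principal minors of order $k$ of $A$, with $e_0=1$, and $r_k(A)=e_k(A)/e_{k-1}(A)$.
- For $A\in\mathbb M_d^k$, $S_k(A)=\nabla e_k(A)/e_k(A)$ and $\Pi_k(A)=A\,S_k(A)$, with $\Pi_0(A)=0$.
- $A_{(x)}$ is the compression of $A$ to the hyperplane orthogonal to $x$. When $x$ is the $i$-th basis vector we write $A_{(i)}$.
- $x_1,\dots,x_n$ are i.i.d. $\mathcal N(a,\Sigma)$, with sample mean $\widehat x_n$ and unbiased sample covariance matrix $\widehat\Sigma_n$. We always assume that $\Sigma\in\mathbb M_d^k$ and $1\le k\le n-1$.
- $N=n-1$, $m=n-k$ and $W=N\widehat\Sigma_n$. The matrix $W$ is independent of $\widehat x_n$, and we represent it as $Z^\top Z$, where $Z$ has $N$ independent $\mathcal N(0,\Sigma)$ rows.
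- $\delta_k(y,y')=(y-y')^\top S_k(\Sigma)(y-y')$ is the simplicial distance of [19], and $O_k(y)=\delta_k(y,a)$ is the outlyingness function. Their estimates $\widehat\delta_k$ and $\widehat O_k$ use $\widehat\Sigma_n$ and $\widehat x_n$.
- $\phi$ denotes an arbitrary non-decreasing convex function on $[0,\infty)$.

### 2.2. Algebraic identities

The function $e_k$ is orthogonally invariant, and $e_k(Z^\top Z)=e_k(ZZ^\top)$. Taking $x$ as a basis vector and expanding the principal minors gives, for $t\in\mathbb R$ and $\|x\|=1$,

$$
e_k(A+t\,xx^\top)=e_k(A)+t\,x^\top\nabla e_k(A)\,x,\qquad x^\top\nabla e_k(A)\,x=e_{k-1}(A_{(x)}).
\tag{2}
$$

If $A=\mathrm{diag}(\ell_1,\dots,\ell_d)$, then $\nabla e_k(A)$ is diagonal with entries $e_{k-1}(A_{(i)})$. Hence $S_k(A)$ is positive definite for $A\in\mathbb M^k_d$, and

$$
\mathrm{Tr}\,S_k(A)=\frac{d-k+1}{r_k(A)},\qquad I-\Pi_k(A)=\frac{\nabla e_{k+1}(A)}{e_k(A)},\qquad 0\preceq\Pi_k(A)\preceq I,\qquad \mathrm{Tr}\,\Pi_k(A)=k .
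\tag{3}
$$

It follows that, for $A\in\mathbb M_d^{k-1}$ and $z\in\mathbb R^d$,

$$
\frac{e_k(A+zz^\top)}{e_{k-1}(A)}=r_k(A)+z^\top[I-\Pi_{k-1}(A)]\,z .
\tag{4}
$$

The diagonal form also shows that bordering $A\in\mathbb M_d^k$ with zeros gives

$$
S_k(A\oplus0)=S_k(A)\oplus\frac{\mathrm{Tr}\,S_k(A)}{d-k+1}\,I .
\tag{5}
$$

The eigenvalues of $S_k(A)$ are $1/[\ell_i+r_k(A_{(i)})]$, and Newton's inequalities show that $r_k$ is non-increasing in $k$. Therefore $\Pi_k(A)$ is non-decreasing in $k$.

## 3. Chi-square bounds for simplicial distances

### 3.1. Comparison with the chi-square distribution

For a non-negative definite matrix $B\ne0$, define

$$
Y_B=\frac{\mathrm{Tr}[B\,S_k(\Sigma)]}{\mathrm{Tr}[B\,S_k(W)]}.
$$

Two cases are of particular interest. For $B=(y-y')(y-y')^\top$ we get $Y_B=N\,\delta_k(y,y')/\widehat\delta_k(y,y')$. For $B=I$, (3) gives $Y_I=r_k(W)/r_k(\Sigma)$.

**Theorem 1.** *For any $d$, any $\Sigma\in\mathbb M_d^k$, any $n>k$ and any non-negative definite $B\neq0$, the variable $Y=Y_B$ satisfies*

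$$
\mathsf E\{\phi(Y)\}\le\mathsf E\{\phi(\chi^2_m)\}\quad\text{for all non-decreasing convex }\phi,
\tag{6}
$$

$$
\mathsf E\{Y^{-p}\}\le c_p:=\prod_{j=1}^p\frac1{m-2-2j}=\mathsf E\{(\chi^2_{m-2})^{-p}\}\quad\text{for all integers }1\le p<\frac m2-1 .
\tag{7}
$$

*If $B$ commutes with $\Sigma$, then also*

$$
\mathsf E\{\phi(1/Y)\}\le\mathsf E\{\phi(1/\chi^2_m)\}\quad\text{for all non-decreasing convex }\phi .
\tag{8}
$$

*Proof.* We use induction on the rank of $\Sigma$, starting with two reductions.

Suppose that $\Sigma$ has rank $d'<d$. In a suitable orthonormal basis, $\Sigma=\Sigma'\oplus0$ and $W=W'\oplus0$. Let $B_{11}$ and $B_{22}$ be the corresponding diagonal blocks of $B$. By (5), $Y_B$ equals the variable associated in dimension $d'$ with $\Sigma'$, $W'$ and

$$
B'=B_{11}+\frac{\mathrm{Tr}\,B_{22}}{d'-k+1}\,I\neq0 .
$$

If $B$ commutes with $\Sigma$, then $B'$ commutes with $\Sigma'$. We may thus assume that $\Sigma$ is non-singular.

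Next, write $B=\sum_iB_i$ with the $B_i$ non-negative definite and of rank one. When $B$ commutes with $\Sigma$, choose them to commute with $\Sigma$ too. Then

$$
\frac1{Y_B}=\sum_i\frac{\omega_i}{Y_{B_i}},\qquad\omega_i=\frac{\mathrm{Tr}[B_iS_k(\Sigma)]}{\mathrm{Tr}[B\,S_k(\Sigma)]}.
$$

The weights $\omega_i$ are deterministic and sum to one. By Jensen's inequality, (7) and (8) pass from the $Y_{B_i}$ to $Y_B$, whatever the dependence between them. So does (6), because $Y_B\le\sum_i\omega_iY_{B_i}$. We may therefore take $B=xx^\top$ and, after a rotation and a rescaling, let $x$ be the first basis vector.

If $d=k$, then $S_k(W)=W^{-1}$ and $Y_B\sim\chi^2_m$ by [17, Th. 3.2.12], so that (6)–(8) hold.

Let now $d>k$, and write $Z=(z,\,Z_1)$, with $z$ the first column. Regression of $z$ on the other columns gives $z=Z_1\beta+\sqrt T\,\xi$, where $T=1/\{\Sigma^{-1}\}_{11}$ and $\xi\sim\mathcal N(0,I_N)$ is independent of $Z_1$. For $t\in[0,T]$, set

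$$
z_t=Z_1\beta+\sqrt t\,\xi,\qquad W_t=(z_t,Z_1)^\top(z_t,Z_1),\qquad\Sigma_t=\Sigma-(T-t)\,xx^\top .
$$

The matrix $W_t$ is Wishart with $N$ degrees of freedom and covariance $\Sigma_t$, and $\Sigma_0$ has rank $d-1\ge k$. From (2),

$$
\frac1{x^\top S_k(\Sigma_t)x}=\frac{e_k(\Sigma_t)}{e_{k-1}(\Sigma_{(1)})}=s+t,\qquad s=\frac1{x^\top S_k(\Sigma_0)x}>0 .
$$

Denote by $G=Z_1Z_1^\top$ the $N\times N$ Gram matrix of the remaining columns. Its rank is at least $k$ almost surely. From (2) and (4),

$$
\Phi_t:=\frac1{x^\top S_k(W_t)x}=\frac{e_k(G+z_tz_t^\top)}{e_{k-1}(G)}=r_k(G)+z_t^\top Mz_t,\qquad M=I_N-\Pi_{k-1}(G).
$$

Here $r_k(G)>0$. Moreover, (3) gives $0\preceq M\preceq I_N$ and $\mathrm{Tr}\,M=N-k+1=m$, *whatever the value of $G$*.

The induction hypothesis for $\Sigma_0$ says that $\Phi_0/s$ satisfies (6) and (7). By Lemma 1 in the Appendix, so does $\Phi_T/(s+T)=Y_B$.

If $B$ commutes with $\Sigma$, then $\beta=0$ and $B$ commutes with $\Sigma_0$. Thus $\Phi_0/s$ satisfies (8), and the last part of Lemma 1 gives (8) for $Y_B$. ∎

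When $\Sigma$ has rank $k$ and $B=xx^\top$ with $x$ in its range, $Y_B\sim\chi^2_m$. The bounds (6) and (8) are therefore attained in every dimension $d\ge k$. We do not know whether (8) holds for all $B$; the general bound (7) costs two degrees of freedom.

### 3.2. Bias and confidence intervals

**Theorem 2.** *For any $\Sigma\in\mathbb M_d^k$ and $n\ge k+3$, we have*

$$
\frac{n-1}{n-k}\,S_k(\Sigma)\preceq\mathsf E\{S_k(\widehat\Sigma_n)\}\preceq\frac{n-1}{n-k-2}\,S_k(\Sigma).
\tag{9}
$$

*Consequently, for any $y\in\mathbb R^d$,*

$$
\frac{n-1}{n-k}\left[O_k(y)+\frac kn\right]\le\mathsf E\{\widehat O_k(y)\}\le\frac{n-1}{n-k-2}\left[O_k(y)+\frac kn\right].
$$

*Proof.* Take $\Sigma$ diagonal, and let $B=xx^\top$ with $x$ a basis vector. By (6), (8) and Jensen's inequality,

$$
\frac1m\le\frac1{\mathsf E\{Y_B\}}\le\mathsf E\{1/Y_B\}\le\frac1{m-2}.
$$

This bounds the diagonal of $\mathsf E\{S_k(W)\}$ and shows that $S_k(W)$ is integrable. Changing the sign of one column of $Z$ preserves its distribution, so the off-diagonal entries of $S_k(W)$ have mean zero. Since $S_k(\widehat\Sigma_n)=N\,S_k(W)$, we obtain (9).

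The second statement follows from the independence of $\widehat x_n$ and $W$, together with $\mathsf E\{(y-\widehat x_n)(y-\widehat x_n)^\top\}=(y-a)(y-a)^\top+\Sigma/n$ and $\mathrm{Tr}\,\Pi_k(\Sigma)=k$. ∎

Although the whole spectrum of $\Sigma$ is unknown, the bias is thus removed by a single known scalar, up to a relative error $2/(n-k)$. The fluctuations obey the usual chi-square bounds of Laurent and Massart [14], with a shift of 4 on one side.

**Corollary 1.** *Under the conditions of Theorem 1, for any $t>0$,*

$$
\mathsf P\{Y_B\ge m+2\sqrt{mt}+2t\}\le e^{-t},\qquad\mathsf P\{Y_B\le m-4-2\sqrt{mt}\}\le e^{-t}.
$$

*Proof.* By (6), $\mathsf E\{e^{\theta Y_B}\}\le(1-2\theta)^{-m/2}$ for $0<\theta<1/2$. The first inequality is the resulting Chernoff bound [14, Lemma 1].

For the second, put $\nu=m-2$, $\gamma=1+\sqrt{mt}$ and $p=\lfloor\gamma\rfloor$. We may assume that $\nu-2\gamma>0$, and then $1\le p<\nu/2$. Markov's inequality and (7) give

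$$
\mathsf P\{Y_B\le\nu-2\gamma\}\le\prod_{j=1}^p\frac{\nu-2\gamma}{\nu-2j}\le\exp\left[-\frac{p(2\gamma-p-1)}\nu\right].
$$

Finally, $p(2\gamma-p-1)\ge\gamma(\gamma-1)\ge\nu t$. ∎

In particular, with probability at least $1-2e^{-t}$,

$$
\frac{m-4-2\sqrt{mt}}{n-1}\,\widehat\delta_k(y,y')\le\delta_k(y,y')\le\frac{m+2\sqrt{mt}+2t}{n-1}\,\widehat\delta_k(y,y').
$$

The corrected distance $m\,\widehat\delta_k(y,y')/(n-1)$ is therefore consistent in ratio as soon as $n-k\to\infty$. This holds uniformly in $d$, $\Sigma$ and the pair $y\ne y'$, even if $k/n\to1$.

The case $B=I$ applies to the simplicial variance $\psi_k=(k+1)\,e_k(\Sigma)/k!$. Its unbiased estimator [19, Th. 3] factorises as

$$
\frac{(\widehat\psi_k)_n}{\psi_k}=\prod_{j=1}^k\frac{Y_j}{n-j},\qquad Y_j=\frac{r_j(W)}{r_j(\Sigma)}.
$$

Each $Y_j$ satisfies (6) and (8) with $m=n-j$. This parallels the classical representation of the generalised variance as a product of chi-square variables, although no independence is claimed here. Corollary 1 then gives confidence intervals for the ratios $\psi_j/\psi_{j-1}$, which determine the choice of $k$ recommended in [19, Section 2.7].

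### 3.3. Simplicial projections

Theorem 2 requires $k\le n-3$. For the bounded matrix $\Pi_k$ there is a bound that holds up to $k=n-1$, in which the loss of two degrees of freedom appears in the index.

**Theorem 3.** *For any $2\le k\le n-1$ and $\Sigma\in\mathbb M_d^k$, we have*

$$
\mathsf E\{\Pi_k(\widehat\Sigma_n)\}\succeq\Pi_{k-2}(\Sigma).
$$

*In particular, $\mathsf E\{\Pi_k(\widehat\Sigma_n)\}-\Pi_k(\Sigma)$ has trace norm at most 4.*

*Proof.* Note that $\Pi_k(\widehat\Sigma_n)=\Pi_k(W)$. We use induction on $k$, the case $k=2$ being trivial. Let $k\ge3$. By (5), we may assume that $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ is non-singular. We may also assume $d>k$, since otherwise $\Pi_k(W)=I$. The matrix $\mathsf E\{\Pi_k(W)\}$ is diagonal, by symmetry.

Let $\sqrt{\lambda_i}\,\xi$ be the $i$-th column of $Z$, and let $G$ be the $N\times N$ Gram matrix of the others. From (2) and (3),

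$$
1-\{\Pi_k(W)\}_{ii}=\frac{e_k(G)}{e_k(G+\lambda_i\xi\xi^\top)}=\frac{\sigma}{\sigma+\lambda_i},\qquad\sigma=\frac1{\xi^\top S_k(G)\,\xi}.
$$

The distribution of $G$ is orthogonally invariant, and $\mathsf E\{\|\xi\|^{-2}\}=1/(N-2)$. Hence $(N-2)\,\mathsf E\{\sigma\}=\mathsf E\{1/\{S_k(G)\}_{NN}\}$.

Remove column $i$ from $Z$. Let $v^\top$ be the last row of the resulting matrix, and let $W'$ be the Wishart matrix formed from its first $N-1$ rows. By (2) and (4),

$$
\frac1{\{S_k(G)\}_{NN}}=\frac{e_k(W'+vv^\top)}{e_{k-1}(W')}=r_k(W')+v^\top[I-\Pi_{k-1}(W')]\,v .
$$

By (6) with $B=I$, the first term has mean at most $(N-k)\,r_k(\Sigma_{(i)})$; it vanishes if $k=N$. By the induction hypothesis and (3), the second term has mean at most

$$
\mathrm{Tr}\{\Sigma_{(i)}[I-\Pi_{k-3}(\Sigma_{(i)})]\}=(k-2)\,r_{k-2}(\Sigma_{(i)}).
$$

Since $r_k\le r_{k-2}$, we get $\mathsf E\{\sigma\}\le r_{k-2}(\Sigma_{(i)})$. The function $\sigma\mapsto\sigma/(\sigma+\lambda_i)$ is increasing and concave, so that

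$$
1-\mathsf E\{\Pi_k(W)\}_{ii}\le\frac{r_{k-2}(\Sigma_{(i)})}{r_{k-2}(\Sigma_{(i)})+\lambda_i}=1-\{\Pi_{k-2}(\Sigma)\}_{ii}.
$$

Finally, $\mathsf E\{\Pi_k(W)\}$ and $\Pi_k(\Sigma)$ both exceed $\Pi_{k-2}(\Sigma)$ by a non-negative definite matrix of trace 2. ∎

When $k=N$, $\Pi_k(W)$ is the orthogonal projector $P$ onto the span of $N$ independent $\mathcal N(0,\Sigma)$ vectors, whose expectation is approximated in [5]. Theorem 3 gives

$$
\mathsf E\{\mathrm{Tr}[\Sigma(I-P)]\}\le(N-1)\,r_{N-1}(\Sigma).
$$

For a matrix $A$ with $AA^\top=\Sigma$, the right-hand side is the mean squared error of volume sampling with $N-2$ columns [7]. By [10], it is at most $[1+j/(N-j-1)]\sum_{l>j}\lambda_l$ for every $j\le N-2$, with the eigenvalues in decreasing order. The inequality thus refines, matrix by matrix, the Frobenius-norm bound of Halko, Martinsson and Tropp [12, Th. 10.5] for Gaussian sketches.

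## 4. A simplicial Hotelling test

Let $x_0\sim\mathcal N(a,\Sigma)$ be a new observation, independent of the sample. Consider the statistics

$$
H_k=\frac{n(n-k)}{k(n-1)}\,\widehat O_k(a),\qquad H_k'=\frac{n(n-k)}{k(n^2-1)}\,\widehat O_k(x_0).
$$

**Theorem 4.** *For any $d$, any $\Sigma\in\mathbb M_d^k$ and any $n\ge k+3$, $H_k$ and $H'_k$ have the same distribution, and*

$$
\mathsf P\{H_k>f\}\le\mathsf P\{F_{k,n-k}>f\}\quad\text{for all }f\ge f_0=\frac{(k+2)(n-k)}{k(n-k-2)},
\tag{10}
$$

*with equality when $\Sigma$ has rank $k$. Moreover, $\mathsf P\{F_{k,n-k}>f_0\}>0.057$, so that (10) covers the critical values of all levels $\alpha\le0.05$.*

*Proof.* The vectors $\sqrt n\,(\widehat x_n-a)$ and $\sqrt{n/(n+1)}\,(x_0-\widehat x_n)$ are both $\mathcal N(0,\Sigma)$ and independent of $W$. Call either of them $g$. Both statistics then have the form $(n-k)R/k$, with $R=g^\top S_k(W)\,g$.

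Let $X$ be the $n\times d$ matrix obtained by placing $g^\top$ above $Z$, so that $X^\top X=W+gg^\top$. Applying (2) at $W$ and at $X^\top X$ gives

$$
1+R=\frac{e_k(X^\top X)}{e_k(W)}=\frac1{1-V},\qquad V=\{X\,S_k(X^\top X)\,X^\top\}_{11}.
$$

The matrix $X\,S_k(X^\top X)\,X^\top$ has the same non-zero eigenvalues as $\Pi_k(X^\top X)$. By (3), its eigenvalues $\pi_1,\dots,\pi_n$ lie in $[0,1]$ and sum to $k$. The rows of $X$ are i.i.d. centred normal, so the distribution of this matrix is invariant under orthogonal conjugation. Hence $V$ is distributed as $\sum_l\pi_lu_l^2$, with $u$ uniform on the unit sphere of $\mathbb R^n$ and independent of $\pi$.

When $\Sigma$ has rank $k$, all the $\pi_l$ equal 0 or 1. Then $V$ is $\mathrm{Beta}(k/2,m/2)$ and $H_k\sim F_{k,m}$. In general, we apply Lemma 2 conditionally on $\pi$, noting that $V=(k+2)/n$ corresponds to $H_k=f_0$. The last statement is Lemma 3. ∎

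Let $f_\alpha$ be the upper $\alpha$-quantile of $F_{k,n-k}$, with $\alpha\le0.05$. The ellipsoid

$$
\left\{y:\ \widehat O_k(y)\le\frac{k(n-1)}{n(n-k)}\,f_\alpha\right\}
$$

is then a confidence region for $a$ with coverage at least $1-\alpha$. Multiplying the bound by $n+1$ gives a prediction region with the same guarantee.

When $a$ and $\Sigma$ are known, $O_k(x_0)$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Pi_k(\Sigma)$. Padding these weights with zeros and letting $n\to\infty$ in Lemma 2, we obtain

$$
\mathsf P\{O_k(x_0)>t\}\le\mathsf P\{\chi^2_k>t\}\quad\text{for all }t\ge k+2 .
$$

General majorisation results for gamma convolutions give this for $t>2k$ [20]. For $k=1$, the optimal threshold, about 1.54, is due to Székely and Bakirov [21].

## 5. Examples

### 5.1. Two extreme covariance structures

Let $n\ge k+3$. When $d=k$, the upper bound in (9) is an equality, by (1).

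Now take $\Sigma=I_d$ and let $d\to\infty$, with $n$ and $k$ fixed. Then $ZZ^\top/d\to I_N$ in probability, while $r_k(I_N)=m/k$ and $r_k(I_d)=(d-k+1)/k$. Therefore $Y_I\to m$ in probability. By (8), the variables $1/Y_I$ are uniformly integrable, and hence $\mathsf E\{1/Y_I\}\to1/m$. Rotational invariance gives $\mathsf E\{S_k(W)\}=\mathsf E\{1/Y_I\}\,S_k(I_d)$. Neither constant in (9) can thus be improved.

In the same limit, all the $\pi_l$ in the proof of Theorem 4 tend to $k/n$, so that $H_k\to1$ in probability. This shows that the test can be very conservative for a flat spectrum. It also shows that the inequality in (10) fails for every $f\in(0,1)$ when $d$ is large.

The best threshold therefore lies between 1 and $f_0$, and we have not determined it exactly. Note that $f_0\to1$ when $k$ and $n-k$ both tend to infinity.

### 5.2. Fifty observations in dimension one hundred

The clustering example of [19, Section 4.1] uses $k=3$ with normal groups of $n=50$ points, in dimension 50 or 100. The usual Mahalanobis distance cannot be computed from such a group.

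For a group with known membership, (9) shows that the 3-simplicial distance is biased upwards by a factor between $49/47\simeq1.04$ and $49/45\simeq1.09$. By Theorem 4, rejecting a new point when $\widehat O_3(x_0)$ exceeds $3.19\,f_{0.05}\simeq8.9$ gives a false alarm probability of at most 5%. Both statements hold in any dimension and for any covariance matrix of rank at least 3.

## Appendix

The first lemma compares a random quadratic form with a squared Bessel process. The argument for (6) is of the type used by Hajek [11] to compare diffusions. Removing one coordinate at a time, as in the proof of Theorem 1, is reminiscent of reverse iterative volume sampling [6].

**Lemma 1.** *Let $m\le N$ be a positive integer and let $s>0$. Let $(r,b,M)$ be random, with $r>0$, $b\in\mathbb R^N$, $0\preceq M\preceq I_N$ and $\mathrm{Tr}\,M=m$. Let $\xi\sim\mathcal N(0,I_N)$ be independent of $(r,b,M)$, and define*

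$$
\Phi_t=r+z_t^\top Mz_t,\qquad z_t=b+\sqrt t\,\xi .
$$

*If $\Phi_0/s$ satisfies (6), respectively (7), then so does $\Phi_T/(s+T)$ for every $T>0$. When $b=0$, the same is true of (8).*

*Proof.* Denote by $\mathsf E_0$ the expectation given $(r,b,M)$. Let $h$ be smooth on $[r,\infty)$ with $h'$ and $h''$ bounded. The heat equation gives

$$
\frac{\mathrm d}{\mathrm dt}\mathsf E_0\{h(\Phi_t)\}=\mathsf E_0\{m\,h'(\Phi_t)+2\,\Gamma_t\,h''(\Phi_t)\},\qquad\Gamma_t=z_t^\top M^2z_t\le\Phi_t .
\tag{11}
$$

*Property (6).* It suffices to treat the functions $(y-c)_+$. By uniform approximation, we may then take $\phi$ smooth, with $\phi'$ and $\phi''$ non-negative and bounded.

With $\eta\sim\mathcal N(0,I_m)$ and $\|w\|^2=y$, define $K(y,t)=\mathsf E\{\phi(\|w+\sqrt t\,\eta\|^2)\}$. The heat equation in $\mathbb R^m$ reads $K_t=mK_y+2yK_{yy}$. Also,

$$
K(y,t)=\mathsf E\{\phi(t\chi^2_{m+2J})\},\qquad J\sim\mathrm{Poisson}(y/(2t)).
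$$

Using the identity $\mathsf E\{\phi(t\chi^2_{\nu+2})\}-\mathsf E\{\phi(t\chi^2_\nu)\}=2t\,\mathsf E\{\phi'(t\chi^2_{\nu+2})\}$, we get

$$
K_y=\mathsf E\{\phi'(t\chi^2_{m+2+2J})\},\qquad K_{yy}=\mathsf E\{\phi''(t\chi^2_{m+4+2J})\}.
$$

Both derivatives are non-negative and bounded. By (11),

$$
\frac{\mathrm d}{\mathrm dt}\mathsf E_0\{K(\Phi_t,T-t)\}=2\,\mathsf E_0\{(\Gamma_t-\Phi_t)\,K_{yy}(\Phi_t,T-t)\}\le0 .
$$

Since $K(\cdot,T)$ is non-decreasing and convex, the hypothesis on $\Phi_0$ yields

$$
\mathsf E\{\phi(\Phi_T)\}\le\mathsf E\{K(\Phi_0,T)\}\le\mathsf E\{K(s\chi^2_m,T)\}=\mathsf E\{\phi((s+T)\chi^2_m)\}.
$$

*Property (7).* Put $\mathcal M_p(t)=\mathsf E\{\Phi_t^{-p}\}$ and $c_0=1$. We prove by induction on $p$ that $\mathcal M_p(t)\le c_p(s+t)^{-p}$ for all $t\ge0$. The case $p=0$ is trivial.

Let $1\le p<m/2-1$. Apply (11) to $h(y)=y^{-p}$, integrate in $t$ and take expectations. For $t'<t$, this gives

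$$
\mathcal M_p(t)+p\,(m-2p-2)\int_{t'}^t\mathcal M_{p+1}(\tau)\,\mathrm d\tau\le\mathcal M_p(t').
$$

As $\mathcal M_p(0)<\infty$, the function $\mathcal M_p$ is finite and non-increasing, and $\mathcal M_p'\le-p\,(m-2p-2)\,\mathcal M_{p+1}$ almost everywhere. The Cauchy–Schwarz inequality gives $\mathcal M_p^2\le\mathcal M_{p-1}\mathcal M_{p+1}$. Therefore, almost everywhere,

$$
\left(\frac1{\mathcal M_p}\right)'\ge\frac{p\,(m-2p-2)}{\mathcal M_{p-1}}\ge\frac{p\,(s+t)^{p-1}}{c_p}.
$$

The increment of a non-decreasing function is at least the integral of its derivative. Since $1/\mathcal M_p(0)\ge s^p/c_p$, we obtain $1/\mathcal M_p(t)\ge(s+t)^p/c_p$.

*Property (8).* When $b=0$, $\Phi_T/(s+T)$ is a fixed convex combination of $\Phi_0/s$ and $\xi^\top M\xi$. The matrix $M$ is a convex combination of orthogonal projectors $P$ of rank $m$, and $\xi^\top P\xi\sim\chi^2_m$ for each of them. The function $y\mapsto\phi(1/y)$ is convex, and two applications of Jensen's inequality complete the proof. ∎

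The next proof uses pairwise transfers and a bound on a mode, a method developed for positive combinations of gamma variables in [2, 21]. Here the coefficients have both signs.

**Lemma 2.** *Let $1\le k\le n-3$, let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\pi\in[0,1]^n$ satisfy $\sum_l\pi_l=k$. Then, for every $v\ge(k+2)/n$,*

$$
\mathsf P\Big\{\sum_{l=1}^n\pi_lu_l^2>v\Big\}\le\mathsf P\Big\{\sum_{l=1}^ku_l^2>v\Big\}.
$$

*Proof.* Put $\gamma_l=\pi_l-v$. The left-hand side equals $Q(\pi)=\mathsf P\{\sum_l\gamma_l\eta_l^2>0\}$, with the $\eta_l$ independent standard normal. The $\gamma_l$ are not all zero, since their sum is negative. Hence $Q$ is continuous in $\pi$.

If $\pi\notin\{0,1\}^n$, at least two of its coordinates lie in $(0,1)$. Let $\pi_i$ be the smallest of these and $\pi_j$ another one. Decrease $\pi_i$ and increase $\pi_j$ at the same rate, until $\pi_i=0$ or $\pi_j=1$. During this transfer, $\pi_i$ remains the smallest positive coordinate. Finitely many transfers lead to a point of $\{0,1\}^n$, so it suffices to show that $Q$ does not decrease along a transfer.

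Both sides of the asserted inequality are right-continuous in $v$. We may therefore exclude finitely many values of $v$, and assume that all $\gamma_l\neq0$ except at finitely many points of the path.

Let $q$ be the density of $\sum_l\gamma_l\chi^2_{a_l}$, with independent terms, where $a_i=a_j=3$ and $a_l=1$ otherwise. Let $q_l$ be the density obtained on increasing $a_l$ by 2. The characteristic function of $q$ is $\prod_l(1-2\mathrm i\theta\gamma_l)^{-a_l/2}=O(|\theta|^{-n/2-2})$, so $q$ and the $q_l$ are twice continuously differentiable. Comparing Fourier transforms gives

$$
q=q_l+2\gamma_lq_l',\qquad y\,q(y)=\sum_la_l\gamma_lq_l(y).
\tag{12}
$$

Differentiating the inversion formula for $Q$ shows that $\partial Q/\partial\pi_i$ is the density at zero of $\sum_l\gamma_l\eta_l^2$ with $\eta_i^2$ replaced by a $\chi^2_3$ variable. By the same calculation as for the first identity in (12), this equals $q(0)+2\gamma_jq'(0)$. Thus

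$$
\frac{\partial Q}{\partial\pi_j}-\frac{\partial Q}{\partial\pi_i}=-2(\pi_j-\pi_i)\,q'(0).
$$

It remains to prove that $q'(0)\le0$. A linear combination of independent gamma variables is self-decomposable, and every self-decomposable distribution is unimodal [22]. It is therefore enough to show that $q$ cannot attain its maximum at a point $y\ge0$.

Suppose that it does, and set $\omega_l=a_l[1-q_l(y)/q(y)]/2$. We have $\omega_l\ge0$, because $q_l$ is an average of translates of $q$. Differentiating the second identity in (12) once and twice, and using the first, gives

$$
q+yq'=\frac12\sum_la_l(q-q_l),\qquad2q'+yq''=\frac12\sum_la_l(q'-q_l').
$$

At the maximum, $q'(y)=0$ and $q''(y)\le0$. Together with (12), this yields

$$
\sum_l\omega_l=1,\qquad\sum_l\frac{\omega_l}{\gamma_l}=-\frac{2y\,q''(y)}{q(y)}\ge0,\qquad y=\sum_la_l\gamma_l-2\sum_l\omega_l\gamma_l .
\tag{13}
$$

We claim that $\sum_l\omega_l\gamma_l\ge\gamma_i-v$. This is clear if $\gamma_i<0$, since every $\gamma_l\ge-v$. If $\gamma_i>0$, each $\gamma_l$ either equals $-v$ or is at least $\gamma_i$. Hence $(\gamma_l+v)(\gamma_l-\gamma_i)/\gamma_l\ge0$, that is,

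$$
\gamma_l\ge\gamma_i-v+\frac{v\gamma_i}{\gamma_l}.
$$

Averaging with the weights $\omega_l$ and using (13) proves the claim.

Since $\sum_la_l\gamma_l=k-nv+2\gamma_i+2\gamma_j$, the last identity in (13) now gives

$$
y\le k-nv+2\pi_j<k+2-nv\le0,
$$

a contradiction. ∎

**Lemma 3.** *Let $\alpha(a,b)=\mathsf P\{\mathrm{Beta}(a,b)>(a+1)/(a+b)\}$. Then $\alpha(k/2,m/2)>0.057$ for all integers $k\ge1$ and $m\ge3$.*

*Proof.* Let $b>1$, and write $\mathrm B=\mathrm B(a,b)$ for the beta function. Put

$$
t_0=\frac{a+1}{a+b},\qquad t_1=\frac{a+2}{a+b+1},\qquad t_2=\frac{a+1}{a+b+1},\qquad D=t_0^a(1-t_0)^b .
$$

The recurrences for the incomplete beta function give

$$
a\,\mathrm B\,[\alpha(a+1,b)-\alpha(a,b)]=D-(a+b)\int_{t_0}^{t_1}t^a(1-t)^{b-1}\,\mathrm dt,
$$

$$
b\,\mathrm B\,[\alpha(a,b+1)-\alpha(a,b)]=(a+b)\int_{t_2}^{t_0}t^{a-1}(1-t)^b\,\mathrm dt-D .
$$

The first integrand decreases on $[t_0,1]$, and $t_1-t_0=(1-t_0)/(a+b+1)$. The first expression is therefore non-negative.

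The function $t^{a+1}(1-t)^b$ decreases on $[t_2,1]$. The second integral is thus at least $t_0D\,(1/t_2-1/t_0)=D/(a+b)$, and the second expression is also non-negative.

Only four cases remain:

$$
\alpha(\tfrac12,\tfrac32)=\tfrac13-\tfrac{\sqrt3}{2\pi},\qquad\alpha(\tfrac12,2)=1-\tfrac65\sqrt{\tfrac35},\qquad\alpha(1,\tfrac32)=5^{-3/2},\qquad\alpha(1,2)=\tfrac19 .
$$

The first is the smallest, and equals $0.0576\ldots$ ∎
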